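\documentclass[preprint,12pt]{article}
\usepackage{amsmath,amssymb,dsfont}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{{\bf Sharp Large Deviations for the Functional Kernel Regression Estimator at a New Gaussian Curve}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract} - We study the probability that the Nadaraya-Watson estimator misses the regression function by more than a fixed amount at a new curve drawn from the design. The design is any infinite dimensional centred Gaussian law on a separable Banach space, and the bandwidth is any sequence tending to zero. Nothing is assumed about small ball probabilities. We prove that the expected number of neighbours of the new curve always obeys an asymptotic power law, whose index $\theta_n\in[0,1]$ is given by a Legendre transform. When $\theta_n\to\theta<1$, the curves with few neighbours are asymptotically distributed as the design multiplied by $(1-\theta)^{-1/2}$.

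We apply this to a kernel that is positive at the edge of its support, a uniformly continuous regression function, and errors whose conditional law is continuous and has bounded moments of order $2+\delta$. When $\theta_n\to\theta<1$, we find the limit of the normalized error probability at all but countably many levels. Under a nondegeneracy condition, we find its exact order for every bandwidth sequence. The decay is then at best polynomial, and its exponent depends neither on the level, nor on the kernel, nor on the response. The exponent is computed for Brownian motion in $L^2$.
\end{quote}

\setcounter{section}{1}
\centerline{\large 1. INTRODUCTION}
\vspace{2mm}

\noindent Kernel smoothing is the basic nonparametric method for regressing a real response on a curve. In its theory, for which we refer to Ferraty and Vieu (2006), small ball probabilities take the place of the design density. Most results describe the estimator at one fixed curve, or uniformly over a small class of curves. In practice the estimator is evaluated at a new curve, which is as random and as rough as those of the sample. This paper describes its large deviations at such a curve when the covariate is Gaussian.\vspace{3mm}

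\noindent Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d.\ pairs, where $Y$ is real and $X$ takes its values in a separable Banach space $(\cE,\|\cdot\|)$. Given a real function $l$, put $r^l(x)=\E(l(Y)|X=x)$. For a kernel $K$ and a bandwidth $h=h_n\to0$, the Nadaraya-Watson estimator of $r^l$ is
$$
\hat r_n^l(x)=\frac{\sum_{i=1}^n l(Y_i)K(\|X_i-x\|/h)}{\sum_{i=1}^nK(\|X_i-x\|/h)},
$$
with the value $0$ when the denominator vanishes. Our object is
\begin{equation}\label{defR}
R_n(\lambda)=\P\left(|\hat r_n^l(X)-r^l(X)|>\lambda\ \big|\ (X_i,Y_i)_{i\le n}\right),\qquad\lambda>0,
\end{equation}
the proportion of future curves at which the fitted estimator is wrong by more than $\lambda$. Its mean is the error probability at a new curve. We write
$$F_x(h)=\P(\|X-x\|\le h)$$
for the small ball probability at a nonrandom point $x$.\vspace{3mm}

\noindent Large deviations for $\hat r_n^l$ were studied by Cherfi (2009) and by Louani and Ould Maouloud (2011), whose paper is our starting point. Assuming a factorization $F_x(h)\sim f(x)\phi(h)$ and exponential moments, the latter authors study the deviations at a fixed $x$ on the scale $n\phi(h)$, with a rate function that depends on the kernel and on the response. They also give a uniform result under an entropy condition, and they name the inaccuracy rate of estimators as a main application. Rates of convergence at a fixed curve are found in Mas (2012) and Chowdhury and Chaudhuri (2020).

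These results cannot be integrated over $x$ to give (\ref{defR}). A random function generally has no density $f$ (Delaigle and Hall (2010)), and the integral is governed by the curves at which $nF_x(h)$ does not tend to infinity. One needs the lower tail of the random variable $F_X(h)$. The closest work on this variable is that of Dereich (2003) for Hilbert spaces and Dereich and Lifshits (2005) for Banach spaces. The latter prove, under a doubling condition on the small ball function, that $\log F_X(h)$ is almost surely equivalent to a deterministic function, and they give concentration bounds. For centred balls, a general two-sided characterization is due to Mourtada (2026). Estimates on this logarithmic scale do not determine $\P(nF_X(h)<u)$ up to a constant factor.\vspace{3mm}

\noindent We show that, for every infinite dimensional Gaussian design, every norm and every $h_n\to0$, there are explicit numbers $\theta_n\in[0,1]$ such that
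\begin{equation}\label{intro}
\frac{\P(nF_X(h_n)<u)}{\P(nF_X(h_n)<1)}=u^{\theta_n}+o(1),\qquad u>0.
\end{equation}
A power law of this kind is the hypothesis of Karlin's (1967) theory of occupancy; see also Gnedin {\it et al} (2007). Here it is a conclusion, and it holds however irregular the covariance and the norm may be. If $\theta_n\to\theta<1$, we also identify the curves in the event $\{nF_X(h_n)<u\}$: in the limit they are a dilated copy of the design. Under assumptions (A1)-(A3) below, this gives the limit of $R_n(\lambda)/\P(nF_X(h_n)<1)$ at all but countably many $\lambda$. In the remaining case $\theta=1$ we obtain only the order of magnitude of $\E R_n(\lambda)$, the lower bound requiring a nondegeneracy condition (A4). Finally, a central limit theorem for $\log F_X(h)$ describes the bandwidths at which the estimator begins to work.

The proof of (\ref{intro}) plays two constraints against each other. By the Cameron-Martin formula, the tail of $-\log F_X(h)$ is locally close to a mixture of exponentials. By Pr\'ekopa's theorem, an exponentially smoothed version of the same tail is log-concave. Only a single exponential satisfies both. The second constraint is akin to the log-concavity properties of the information content $-\log f(X)$ in finite dimension (Fradelizi {\it et al} (2016)).\vspace{5mm}

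\setcounter{section}{2}
\centerline{\large 2. RESULTS}
\vspace{2mm}

\noindent Throughout, $h_n$ is an arbitrary positive sequence tending to zero. We use the following assumptions.
\begin{enumerate}
\item[(A1)] $K$ is measurable, nonnegative and bounded, and vanishes outside $[0,1]$. It is left continuous at $1$, and $K(1)>0$.

\item[(A2)] The law $\gamma$ of $X$ is centred Gaussian with support $\cE$, and $\dim\cE=\infty$.

\item[(A3)] (i) $r^l$ is uniformly continuous on $\cE$.

(ii) The conditional law $Q_x$ of $l(Y)-r^l(X)$ given $X=x$ is weakly continuous in $x$, and $\sup_x\int|t|^{2+\delta}Q_x(dt)<\infty$ for some $\delta>0$.

\item[(A4)] For the level $\lambda$ under consideration, $\P(|r^l(X)|>\lambda)>0$, and $\inf_xQ_x(\{t:|t|>\lambda'\})>0$ for some $\lambda'>\lambda$.
\end{enumerate}

\noindent{\bf Discussion of the hypotheses.} Condition (A1) covers the kernels of Louani and Ould Maouloud (2011). In (A2), full support is only a normalization, since $\cE$ may be replaced by the support of $\gamma$. No rate, factorization, regular variation or entropy bound is imposed on small balls. Condition (A3) asks for no exponential moment. Condition (A4) serves only for lower bounds: it says that an estimate based on no observation, or on a single one, can be wrong by more than $\lambda$.\vspace{3mm}

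\noindent Let $N_n$ be the number of indices $i\le n$ such that $\|X_i-X\|\le h_n$, and put
$$U_n=nF_X(h_n)=\E(N_n|X),\qquad q_n=\P(U_n<1).$$
Let $m(h)$ and $\sigma^2(h)$ be the mean and the variance of $-\log F_X(h)$, and let
$$\Lambda_h(t)=\log\E\left[F_X(h)^{-t}\right],\qquad t<1.$$
These quantities are finite and $q_n>0$ (Lemma \ref{basic}). With the convention $\sup\emptyset=0$, define
$$
I_n=\sup_{0\le t<1}\{t\log n-\Lambda_{h_n}(t)\},\qquad
\theta_n=\sup\{t\in[0,1):\Lambda_{h_n}'(t)\le\log n\}.
$$
For $\theta<1$, $W_\theta$ denotes a random curve with the law of $X/\sqrt{1-\theta}$. We write $a_n\asymp b_n$ when $a_n/b_n$ is eventually bounded away from $0$ and $\infty$. The first theorem concerns the design alone.

\begin{thm}\label{thm1}
Assume (A2).

\noindent(i) For every $u>0$ and every integer $k\ge0$,
$$
\frac{\P(U_n<u)}{q_n}=u^{\theta_n}+o(1),\qquad
\frac{\P(N_n\le k)}{q_n}=\frac{\Gamma(k+1+\theta_n)}{k!}+o(1).
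$$
(ii) We have $q_n\le e^{-I_n}$, and $\log q_n\sim-I_n$ whenever $q_n\to0$. If $\theta_n\to\theta\in(0,1)$, then
$$q_n\asymp\frac{e^{-I_n}}{\sqrt{1+\Lambda_{h_n}''(\theta_n)}}.$$
(iii) If $\theta_n\to\theta<1$, then for every $u>0$ the conditional law of $X$ given $U_n<u$ converges weakly in $\cE$ to the law of $W_\theta$.
\end{thm}

\begin{rem}
Since $\theta_n\in[0,1]$, every bandwidth sequence has subsequences along which $\theta_n$ converges. By (i), $\theta_n=\P(N_n=1)/\P(N_n=0)+o(1)$. Infinite dimension is essential. In $\R^d$, if $nh_n^d$ tends to a large constant, then $U_n$ converges to a bounded variable and no power law holds.
\end{rem}

\noindent We turn to the estimator. Put $\pi_0(x,\lambda)=\mathds{1}_{\{|r^l(x)|>\lambda\}}$ and, for $k\ge1$,
$$\pi_k(x,\lambda)=Q_x^{\otimes k}\left(\{t\in\R^k:|t_1+\dots+t_k|>k\lambda\}\right).$$
Thus $\pi_k$ is the probability of an error when $k$ responses are observed exactly at $x$.

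\begin{thm}\label{thm2}
Assume (A1)-(A3).

\noindent(i) For every $\lambda>0$, $\E R_n(\lambda)=O(q_n)$. If (A4) holds too, then
$$\P\left(|\hat r_n^l(X)-r^l(X)|>\lambda\right)=\E R_n(\lambda)\asymp q_n.$$
(ii) If $\theta_n\to\theta<1$, then, for all but countably many $\lambda>0$,
$$
\frac{R_n(\lambda)}{q_n}\longrightarrow C_\theta(\lambda):=\Gamma(1+\theta)\sum_{k=0}^\infty\frac{\theta(\theta+1)\cdots(\theta+k-1)}{k!}\,\E\,\pi_k(W_\theta,\lambda)
$$
in $L^1$. The series converges, and its coefficient for $k=0$ is $1$.
\end{thm}

\begin{rem}
The kernel does not appear in the limit, and the design enters only through $\theta$ and $W_\theta$. The value given to the estimator on an empty ball affects only the term $k=0$. When $\theta>0$, the curves with $1,2,\dots$ neighbours contribute at the same order as those with none.
\end{rem}

\begin{rem}
Part (ii) extends to a design $g\,d\gamma$ with $\log g$ bounded and uniformly continuous. One keeps the $q_n$, $\theta_n$ and $W_\theta$ of $\gamma$ and inserts the factor $g(W_\theta)^{1-\theta}$ in the expectations. Indeed, small ball probabilities are multiplied by $g(x)(1+o(1))$, uniformly in $x$. This multiplies the limit measure in (\ref{joint}) below by $g^{1-\theta}$, and the rest of the proof is unchanged.
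\end{rem}

\noindent The next corollary gives the inaccuracy rate at a new curve. The speed is $\log n$, and the rate does not depend on $\lambda$.

\begin{cor}\label{cor1}
Under (A1)-(A4), $\log\E R_n(\lambda)=-I_n+o(\log n)$, where $0\le I_n\le\log n$. If $m(h_n)/\log n\to a\in[0,1]$, then
$$n^{-(1-a)+o(1)}\le\E R_n(\lambda)\le n^{-(1-\sqrt a)^2+o(1)}.$$
\end{cor}

\noindent Theorem \ref{thm2} also tells how many new curves can be handled simultaneously.

\begin{cor}\label{cor2}
In the setting of Theorem \ref{thm2}(ii), let $\tilde X_1,\tilde X_2,\dots$ be i.i.d.\ with law $\gamma$ and independent of the sample. If $k_n\to\infty$ and $k_nq_n\to c\in(0,\infty)$, then
$$\P\Big(\max_{j\le k_n}|\hat r_n^l(\tilde X_j)-r^l(\tilde X_j)|>\lambda\Big)\longrightarrow1-e^{-cC_\theta(\lambda)}.$$
\end{cor}

\noindent The transition at $m(h_n)\approx\log n$ always has a Gaussian profile. Below, $\Phi$ is the standard normal distribution function and $d_{TV}$ is the total variation distance.

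\begin{thm}\label{thm3}
Assume (A2). Then $\sigma(h)\to\infty$ as $h\to0$ and, for every $h>0$,
$$d_{TV}\left(\frac{-\log F_X(h)-m(h)}{\sigma(h)},\,{\cal N}(0,1)\right)\le\frac{2\sqrt5}{\sigma(h)}.$$
If $(\log n-m(h_n))/\sigma(h_n)\to z\in\R$, then $\theta_n\to0$ and $q_n\to1-\Phi(z)$. If (A1) and (A3) hold too, then, for all but countably many $\lambda$,
$$R_n(\lambda)\longrightarrow(1-\Phi(z))\,\P(|r^l(X)|>\lambda)\quad\mbox{in }L^1.$$
\end{thm}

\noindent For Brownian motion the index and the exponent are explicit.

\begin{pro}\label{prop1}
Let $X$ be standard Brownian motion in $\cE=L^2[0,1]$. As $h\to0$, we have $h^2m(h)\to9/32$ and
$$h^2\Lambda_h(t)\longrightarrow\psi(t):=\frac{(1+t-\sqrt{1-t})^2}{8t},\qquad0<t<1.$$
Let $h_n^2\log n\to b>9/32$, and let $s\in(0,1)$ be the unique solution of
$$b=\frac{(2+s)(1+s+s^2)}{8s(1+s)^2}.$$
Then $\theta_n\to\theta=1-s^2$, the curve $W_\theta$ has the law of $X/s$, and
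$$\frac{I_n}{\log n}\longrightarrow\frac{(1-s)^2(1+s)}{1+s+s^2}.$$
\end{pro}

\noindent{\sc Example.} Take $h_n^2=35/(72\log n)$, so that $s=1/2$. Then $\log n-m(h_n)\sim\frac{59}{140}\log n$, and a typical Brownian path has $n^{59/140+o(1)}$ neighbours in the sample. Nevertheless, under (A1), (A3) and (A4), the error probability at a new path is $n^{-3/14+o(1)}$. The errors come from paths with a bounded number of neighbours, and such paths are asymptotically distributed as $2X$.\vspace{5mm}

\setcounter{section}{3}
\setcounter{thm}{0}\setcounter{pro}{0}\setcounter{lem}{0}
\centerline{\large 3. PROOFS}
\vspace{2mm}

\noindent The letter $C$ denotes finite constants that do not depend on $n$. Put
$$L_h(x)=-\log F_x(h),\qquad H_h(y)=\P(L_h(X)>y).$$
We use standard facts on Gaussian measures: log-concavity, the Cameron-Martin formula, series expansions, and the concentration and Poincar\'e inequalities. See Bogachev (1998). We also use three published results.
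\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave (Pr\'ekopa (1973)).
\item[(F2)] If $Z$ is a centred Gaussian vector of $\R^D$, $f$ is even and log-concave, and $g$ is convex, then $\E[g(Z)f(Z)]\le\E g(Z)\,\E f(Z)$ (Harg\'e (2004)).
\item[(F3)] The value of a log-concave density on $\R$ at its mean, multiplied by its standard deviation, lies in $[1/8,1]$ (Lov\'asz and Vempala (2007), Lemma 5.5).
\end{enumerate}

\noindent Choose $\xi_j\in\cE^*$ and $v_j\in\cE$ such that $\xi_i(v_j)=\delta_{ij}$, the variables $\xi_j(X)$ are i.i.d.\ standard normal, and
$$X^{(d)}:=\sum_{j\le d}\xi_j(X)v_j\longrightarrow X\quad\mbox{a.s.\ and in }L^1.$$
For a given $d$, write $\xi=(\xi_1,\dots,\xi_d)$, and let $c_d$ be the norm of $\xi$ as an operator from $\cE$ to the Euclidean space $\R^d$. For $a\in\R^d$, put $a\cdot v=\sum_{j\le d}a_jv_j$ and $G_d(a)=L_h(a\cdot v)$. The remainder $X'=X-X^{(d)}$ is independent of $\xi(X)$ and satisfies $\xi(X')=0$.

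\begin{lem}\label{basic}
The function $L_h$ is finite, even, convex and continuous. If $\xi(x)=0$, then
\begin{equation}\label{CM}
L_h(x+a\cdot v)=L_h(x)+\frac{|a|^2}2-S_x(a),\qquad a\in\R^d,
\end{equation}
where $S_x$ is smooth, convex and $c_dh$-Lipschitz, and $S_x(0)=0$. In particular, $0\le\nabla^2G_d\le\mathrm{Id}$. Moreover, $L_h(X^{(d)})\to L_h(X)$ a.s.\ and in $L^2$, and, for $y\ge0$,
\begin{equation}\label{conc}
0<H_h(y)\le\exp\left\{-\big(\sqrt y-\sqrt{m(h)}\big)_+^2\right\}.
\end{equation}
\end{lem}

\noindent{\bf Proof.} Finiteness follows from full support, and convexity from the log-concavity of $\gamma$. Since $L_h(x')\le L_{h/2}(x)$ for $\|x'-x\|\le h/2$, the convex function $L_h$ is locally bounded, hence continuous. It tends to infinity with $\|x\|$, so $H_h>0$. The Cameron-Martin formula gives (\ref{CM}) with
$$S_x(a)=\log\E\left[e^{\langle a,\xi(x-X)\rangle}\ \big|\ \|X-x\|\le h\right].$$
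The properties of $S_x$ follow because $|\xi(x-X)|\le c_dh$ on the conditioning event.

The Hessian bound gives $0\le G_d(a-\nabla G_d(a))\le G_d(a)-|\nabla G_d(a)|^2/2$. Hence $\sqrt{2G_d}$ is $1$-Lipschitz. The variables $\sqrt{2L_h(X^{(d)})}$ converge a.s., so they have bounded medians. By Gaussian concentration they have uniformly sub-Gaussian tails, which gives the convergence in $L^2$. Concentration about the mean gives (\ref{conc}) for $X^{(d)}$, with $\E L_h(X^{(d)})$ in place of $m(h)$. It remains to let $d\to\infty$.\hfill$\Box$\vspace{3mm}

\noindent For $0<\beta\le1$, consider the smoothed tail
\begin{equation}\label{defT}
T_{h,\beta}(y)=\E\min\{1,e^{\beta(L_h(X)-y)}\}=\beta\int_0^\infty e^{-\beta s}H_h(y-s)\,ds.
\end{equation}
Since $H_h$ is nonincreasing,
\begin{equation}\label{left}
H_h(y-s)\le e^{\beta s}\,T_{h,\beta}(y),\qquad s\ge0.
\end{equation}

\begin{lem}\label{logconc}
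The function $T_{h,\beta}$ is log-concave. For $y\in\R$ and $s\ge0$,
\begin{equation}\label{right}
H_h(y+s)\le H_h(y)\exp\left\{-\beta\Big(1-\frac{H_h(y)}{T_{h,\beta}(y)}\Big)s\right\}.
\end{equation}
If $\beta<1$, then for every $d\ge0$, with $X^{(0)}=0$,
\begin{equation}\label{tight}
\E\left[\|X-X^{(d)}\|\,;\,L_h(X)>y\right]\le\frac{\E\|X-X^{(d)}\|}{\sqrt{1-\beta}}\;T_{h,\beta}(y).
\end{equation}
\end{lem}

\noindent{\bf Proof.} For $a\in\R^D$, put
$$f(a,y)=\min\{1,e^{\beta(G_D(a)-y)}\}\,e^{-\beta|a|^2/2}.$$
By Lemma \ref{basic}, $\log f$ is the minimum of two concave functions of $(a,y)$, so it is concave. Multiply $f$ by $e^{-(1-\beta)|a|^2/2}$ and integrate in $a$. By (F1), $\E\min\{1,e^{\beta(L_h(X^{(D)})-y)}\}$ is log-concave in $y$. Letting $D\to\infty$ shows that $T=T_{h,\beta}$ is log-concave.

By (\ref{defT}), the right derivative of $-\log T$ is $\beta(1-H_h/T)$. Hence $H_h/T$ is nonincreasing, and
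$$\frac{H_h(y+s)}{H_h(y)}\le\frac{T(y+s)}{T(y)}\le\exp\left\{-\beta\Big(1-\frac{H_h(y)}{T(y)}\Big)s\right\}.$$

Finally, apply (F2) to $Z\sim{\cal N}(0,(1-\beta)^{-1}\mathrm{Id})$ in $\R^D$, the even function $f(\cdot,y)$, and $g(a)=\|\sum_{d<j\le D}a_jv_j\|$. With $w_D=\min\{1,e^{\beta(L_h(X^{(D)})-y)}\}$, this reads
$$\E\left[\|X^{(D)}-X^{(d)}\|\,w_D\right]\le(1-\beta)^{-1/2}\,\E\|X^{(D)}-X^{(d)}\|\ \E w_D.$$
Let $D\to\infty$. The limit of $w_D$ is $1$ on $\{L_h(X)>y\}$, and (\ref{tight}) follows.\hfill$\Box$

\begin{lem}\label{mixture}
Given $\varepsilon>0$ and $s_0>0$, there is $h_0>0$ with the following property. For all $h<h_0$ and all $y\in\R$, there is a probability measure $\nu$ on $[0,1]$ such that
$$\left|\log\frac{H_h(y+s)}{H_h(y)}-\log\int e^{-ts}\nu(dt)\right|\le\varepsilon,\qquad|s|\le s_0.$$
\end{lem}

\noindent{\bf Proof.} Let $d=2\alpha\ge2$ and write $\xi(X)=\sqrt{2Z}\,\omega$ with $|\omega|=1$. Then $Z$, $\omega$ and $X'$ are independent, and $Z$ has the gamma law of shape $\alpha$. Let $\bar G(z)=\P(Z>z)$, and let $\kappa=-\bar G'/\bar G$ be the hazard rate. It vanishes for $z<0$, and
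$$\frac1{\kappa(z)}=\int_0^\infty(1+t/z)^{\alpha-1}e^{-t}dt,\qquad z>0.$$
So $\kappa$ is nondecreasing with values in $[0,1]$. As $\alpha\to\infty$, we have $\kappa(\alpha u)\to(1-1/u)_+$ for each $u>0$, by dominated convergence if $u>1$ and by Fatou's lemma otherwise. The limit is uniformly continuous and increases from $0$ to $1$, so monotonicity makes the convergence uniform. We can therefore fix $d$ such that
\begin{equation}\label{hazard}
|\kappa(z)-\kappa(z')|\le\frac{\varepsilon}{4s_0}\quad\mbox{whenever }|z-z'|\le s_0.
\end{equation}

Condition on $(X',\omega)$. By (\ref{CM}), $L_h(X)=\chi(Z)$, where
$$\chi(z)=L_h(X')+z-S_{X'}(\sqrt{2z_+}\,\omega),\qquad z\in\R.$$
This function satisfies
$$|\chi(z)-\chi(z')-(z-z')|\le c_dh\sqrt{2|z-z'|}.$$
Let $z_0=z_0(X',\omega)$ be the largest solution of $\chi(z)=y$. Put $\eta=\varepsilon/4$, and take $h$ so small that $c_dh\sqrt{2(s_0+\eta)}<\eta$. For $|s|\le s_0$, we then have $\chi(z)>y+s$ when $z>z_0+s+\eta$, and $\chi(z)<y+s$ when $z<z_0+s-\eta$. Hence
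$$\bar G(z_0+s+\eta)\le\P(L_h(X)>y+s\,|\,X',\omega)\le\bar G(z_0+s-\eta).$$
By (\ref{hazard}) and $0\le\kappa\le1$, the middle term is within a factor $e^{\pm\varepsilon/2}$ of $\bar G(z_0)e^{-\kappa(z_0)s}$. Take expectations and divide by the same estimate at $s=0$. The lemma follows, with $\nu$ the law of $\kappa(z_0)$ under the weight $\bar G(z_0)/\E\bar G(z_0)$.\hfill$\Box$\vspace{3mm}

\noindent Using the lemma with $s_0=1$ and iterating, we obtain, for every $\varepsilon>0$ and all small $h$,
\begin{equation}\label{universal}
H_h(y-s)\le e^{(1+\varepsilon)(s+1)}H_h(y),\qquad y\in\R,\ s\ge0.
\end{equation}
From now on, put $y_n=\log n$, $L=L_{h_n}(X)$, $T_\beta=T_{h_n,\beta}$, $\Lambda=\Lambda_{h_n}$, and
$$J_n(s)=\frac{H_{h_n}(y_n+s)}{H_{h_n}(y_n)}.$$
Note that $H_{h_n}(y_n)=q_n$ and $\P(U_n<u)=q_nJ_n(-\log u)$. The next proposition is the main step.

\begin{pro}\label{local}
Every subsequence has a further subsequence along which, for some $\theta\in[0,1]$, we have $\theta_n\to\theta$ and $J_n(s)\to e^{-\theta s}$ locally uniformly. Along it, for each $\varepsilon>0$ and all large $n$,
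\begin{equation}\label{potter}
J_n(s)\le Ce^{-\theta s+\varepsilon|s|},\qquad s\in\R.
\end{equation}
\end{pro}

\noindent{\bf Proof.} The probability measures on $[0,1]$ form a weakly compact set. By Lemma \ref{mixture}, we may thus assume that $J_n(s)\to J(s)=\int e^{-ts}\nu(dt)$ locally uniformly, for some probability $\nu$ on $[0,1]$. Let $\theta$ be the largest point of the support of $\nu$.

If $\theta=0$, then $\nu=\delta_0$, and (\ref{potter}) is trivial for $s\ge0$. If $\theta>0$, take $0<\beta<\theta$. By (\ref{defT}) and Fatou's lemma,
$$\frac{T_\beta(y_n)}{q_n}=\beta\int_0^\infty e^{-\beta s}J_n(-s)\,ds\longrightarrow\infty.$$
Then (\ref{right}) gives $J_n(s)\le e^{-(\beta-o(1))s}$ for all $s\ge0$, where the $o(1)$ does not depend on $s$. Since $\beta<\theta$ is arbitrary, this proves (\ref{potter}) for $s\ge0$. It also gives $J(1)\le e^{-\theta}$. As $\nu$ is carried by $[0,\theta]$, this forces $\nu=\delta_\theta$.

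Consider now $s\le0$. If $\theta=1$, then (\ref{potter}) follows from (\ref{universal}). If $\theta<1$, take $\beta\in(\theta,1]$. The ratio $T_\beta(y_n)/q_n$ is bounded, because otherwise (\ref{right}) would give $e^{-\theta}=J(1)\le e^{-\beta}$. So (\ref{potter}) follows from (\ref{left}), with $\beta$ close to $\theta$.

It remains to show that $\theta_n\to\theta$. For $0<t<1$,
\begin{equation}\label{mgf}
\E e^{t(L-y_n)}=q_n\int_\R te^{ts}J_n(s)\,ds.
\end{equation}
Differentiating in $t$, we see that $\Lambda'(t)-y_n$ has the sign of
$$\int_\R(1+ts)e^{ts}J_n(s)\,ds.$$
Split this integral at $s=-1/t$. If $t>\theta$, the negative part is bounded by (\ref{potter}), and the positive part tends to infinity by Fatou's lemma. If $t<\theta$, the roles are exchanged. Since $\Lambda'$ is nondecreasing, $\theta_n\to\theta$.\hfill$\Box$\vspace{5mm}

\noindent{\bf Proof of Theorem \ref{thm1}}\ \ It suffices to prove each assertion along the subsequences of Proposition \ref{local}.

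(i) The first assertion is $J_n(-\log u)\to u^\theta$. For the second, let $V$ be the $(k+1)$-th smallest of $n$ i.i.d.\ uniform variables on $[0,1]$, independent of $X$. Given $X$, the variable $N_n$ is binomial with parameters $n$ and $F_X(h_n)$. Hence
$$\P(N_n\le k)=\P(F_X(h_n)<V)=q_n\,\E J_n(-\log(nV)).$$
The variable $nV$ has bounded moments of all orders and converges in law to a gamma variable of shape $k+1$. By (\ref{universal}), $J_n(-\log u)\le C(1+u^2)$. So the last expectation tends to the moment of order $\theta$ of that gamma variable, which is $\Gamma(k+1+\theta)/k!$.\vspace{2mm}

(ii) The bound $q_n\le e^{-I_n}$ is Markov's inequality. Suppose that $q_n\to0$, and fix a small $\varepsilon>0$.

If $\theta<1$, then $T_1(y_n)\le Cq_n$ by (\ref{potter}). Let $\tau=1-q_n/T_1(y_n)<1$ be the right derivative of $-\log T_1$ at $y_n$. By log-concavity,
$$H_{h_n}(y_n+s)\le T_1(y_n+s)\le\min\{1,Cq_ne^{-\tau s}\},\qquad s\in\R.$$
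Since $T_1(0)=1$, we have $\tau>0$ for large $n$. With $t=(1-\varepsilon)\tau$, (\ref{mgf}) gives $\E e^{t(L-y_n)}\le(Cq_n)^{1-\varepsilon}/\varepsilon$.

If $\theta=1$, take $t=1-2\varepsilon$ and $\rho=(1-3\varepsilon)/(1+\varepsilon)$. By (\ref{potter}), $e^{ts}q_nJ_n(s)\le Cq_ne^{-\varepsilon s}$ for $s\ge0$. For $s<0$, since $q_nJ_n\le1$,
$$e^{ts}q_nJ_n(s)\le e^{ts}(q_nJ_n(s))^\rho\le Cq_n^\rho e^{\varepsilon s}.$$
Thus $\E e^{t(L-y_n)}\le Cq_n^\rho$. In both cases $I_n\ge-\log\E e^{t(L-y_n)}$, and letting $\varepsilon\to0$ gives $\log q_n\sim-I_n$.

Now let $0<\theta<1$ and $t=\theta_n$. For large $n$, $\Lambda'(t)=y_n$ and $I_n=ty_n-\Lambda(t)$. By (\ref{defT}),
$$\int_\R e^{uy}T_1(y)\,dy=\frac{e^{\Lambda(u)}}{u(1-u)},\qquad0<u<1.$$
Therefore $t(1-t)e^{ty-\Lambda(t)}T_1(y)$ is a log-concave probability density in $y$. Its mean is $y_n-t^{-1}+(1-t)^{-1}=y_n+O(1)$, and its variance is $\Lambda''(t)+t^{-2}+(1-t)^{-2}$. By Proposition \ref{local}, $T_1(y_n+O(1))\asymp q_n$, so the value of this density at its mean is of order $e^{I_n}q_n$. The claim follows from (F3).\vspace{2mm}

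(iii) We condition on $\{L>y_n+s\}$, where $s=-\log u$. Take $\beta\in(\theta,1)$. By Proposition \ref{local}, $T_\beta(y_n+s)\le CH_{h_n}(y_n+s)$. So (\ref{tight}) gives
\begin{equation}\label{tight2}
\E\left[\|X-X^{(d)}\|\ \big|\ L>y_n+s\right]\le C\,\E\|X-X^{(d)}\|,\qquad d\ge0,
\end{equation}
where $C$ depends on $s$ but not on $d$. The right side tends to $0$ as $d\to\infty$. It is therefore enough to show, for each even $d$, that the conditional law of $\xi(X)$ tends to ${\cal N}(0,(1-\theta)^{-1}\mathrm{Id})$. These conditional laws are tight, by the case $d=0$ of (\ref{tight2}).

Put $j_n(s)=\P(L_{h_n}(X')>y_n+s)/q_n$. By (\ref{CM}),
\begin{equation}\label{split}
\left|L-L_{h_n}(X')-\tfrac12|\xi(X)|^2\right|\le c_dh_n|\xi(X)|.
\end{equation}
In particular, $\P(|\xi(X)|\le1)\,j_n(s)\le J_n(s-1)$ for large $n$. By Helly's theorem, along a further subsequence, $j_n$ converges to a finite nonincreasing function $j$ at the continuity points of $j$. Let $\varphi_d$ be the standard normal density on $\R^d$. By (\ref{split}) and independence, for every $s$ and every continuous $f$ with compact support,
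\begin{equation}\label{vague}
\frac1{q_n}\E[f(\xi(X));L>y_n+s]\longrightarrow\int f(a)\,j(s-|a|^2/2)\,\varphi_d(a)\,da.
\end{equation}
By tightness, this also holds for $f=1$. Hence $\E j(s-Z)=e^{-\theta s}$ for all $s$, where $Z$ is a sum of $d/2$ independent standard exponential variables.

This equation determines $j$. Indeed, suppose that $g\ge0$ and $\int_0^\infty g(s-t)e^{-t}dt=ce^{-\theta s}$ for almost all $s$. Then $\int_{-\infty}^sg(t)e^tdt=ce^{(1-\theta)s}$, so $g(s)=c(1-\theta)e^{-\theta s}$ almost everywhere. Applying this $d/2$ times gives $j(s)=(1-\theta)^{d/2}e^{-\theta s}$. By (\ref{vague}), the limiting conditional density of $\xi(X)$ is $(1-\theta)^{d/2}e^{\theta|a|^2/2}\varphi_d(a)$, as required.\hfill$\Box$\vspace{3mm}

\noindent The kernel disappears from the limit because every small ball has its mass near its boundary. We need this uniformly in the centre.

\begin{lem}\label{edge}
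For $0<u<1$, $\ \sup_{x\in\cE}F_x(uh)/F_x(h)\to0$ as $h\to0$.
\end{lem}

\noindent{\bf Proof.} Fix $d$, $x$ and a value $x'$ of $X'$. Consider the compact sets
$$A_r=\{a\in\R^d:\|x'+a\cdot v-x\|\le r\}.$$
Suppose that $A_{uh}$ is not empty, and let $a_0$ be one of its points of largest Euclidean norm. Put $\eta=(1-u)/2$. For $a\in A_{uh}$ we have $\|(a-a_0)\cdot v\|\le2uh$, and so $|a-a_0|\le2c_dh$. The homothety $a\mapsto a+\eta(a-a_0)$ therefore maps $A_{uh}$ into $A_h$, and
$$|a+\eta(a-a_0)|^2=(1+\eta)|a|^2-\eta|a_0|^2+\eta(1+\eta)|a-a_0|^2\le|a|^2+3c_d^2h^2.$$
Its Jacobian is $(1+\eta)^d$. Changing variables and integrating over $x'$, we obtain
$$F_x(h)\ge(1+\eta)^de^{-3c_d^2h^2/2}F_x(uh).$$
Let $h\to0$, and then $d\to\infty$.\hfill$\Box$\vspace{5mm}

\noindent{\bf Proof of Theorem \ref{thm2}}\ \ For $x\in\cE$, put
$$\Delta_n(x)=\hat r_n^l(x)-r^l(x),\qquad p_n(x)=\P(|\Delta_n(x)|>\lambda),\qquad u_n(x)=nF_x(h_n).$$
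Let $N_n(x)$ be the number of sample curves in the ball $B(x,h_n)$. Given $N_n(x)=k\ge1$, the corresponding pairs are i.i.d., with the law of $(X,Y)$ conditioned on $X\in B(x,h_n)$. Denote their kernel weights by $K_i$ and their errors $l(Y_i)-r^l(X_i)$ by $\varepsilon_i$. By (A1) and Lemma \ref{edge}, $K_i\to K(1)$ in probability, uniformly in $x$. By (A3)(i), whenever $\sum K_i>0$,
\begin{equation}\label{repr}
\Delta_n(x)=\frac{\sum_{i\le k}K_i\varepsilon_i}{\sum_{i\le k}K_i}+o(1),
\end{equation}
where the $o(1)$ is bounded by the modulus of continuity of $r^l$ at $h_n$.\vspace{2mm}

(i) For large $n$, $\E K_i\ge K(1)/2$. By Hoeffding's inequality, $\sum K_i<kK(1)/4$ has probability at most $e^{-ck}$, for some $c>0$. The variables $K_i\varepsilon_i$ are centred and have bounded moments of order $2+\delta$. By the Marcinkiewicz-Zygmund inequality, $|\sum K_i\varepsilon_i|>\lambda kK(1)/8$ has probability at most $Ck^{-1-\delta/2}$. Finally, $\P(N_n(x)<u_n(x)/2)\le e^{-u_n(x)/8}$. Together with (\ref{repr}), these bounds give
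$$p_n(x)\le C\,u_n(x)^{-1-\delta/2},$$
uniformly in $x$. By (\ref{universal}), $\P(U_n<u)\le Cq_nu^{1+\delta/4}$ for $u\ge1$. Summing over the events $\{2^jM\le U_n<2^{j+1}M\}$, we get
\begin{equation}\label{trunc}
\E[p_n(X);U_n\ge M]\le Cq_nM^{-\delta/4},\qquad M\ge1.
\end{equation}
The case $M=1$ shows that $\E R_n(\lambda)=\E p_n(X)=O(q_n)$.

Assume (A4). For the lower bound we may suppose that $\theta_n\to\theta$. If $\theta>0$, then $\P(N_n=1)/q_n\to\theta\,\Gamma(1+\theta)>0$ by Theorem \ref{thm1}(i). Given $N_n=1$, an error occurs, for large $n$, as soon as $K_1>0$ and $|\varepsilon_1|>\lambda'$. This has probability bounded away from $0$. If $\theta=0$, note that $\P(N_n=0|X)\ge1/2$ on $\{U_n<1/2\}$. The set $\{|r^l|>\lambda\}$ is open, so Theorem \ref{thm1}(i) and (iii) give
$$\liminf_{n\to\infty}\frac{\E R_n(\lambda)}{q_n}\ge\frac12\,\P(|r^l(X)|>\lambda)>0.$$

(ii) Let $\mu_\theta$ be the measure on $[0,\infty)$ such that $\mu_\theta([0,u])=u^\theta$ for $u>0$; in particular $\mu_0=\delta_0$. Fix $M\ge1$. By Theorem \ref{thm1}(i) and (iii), $q_n^{-1}\E[f(X);U_n<u]\to u^\theta\,\E f(W_\theta)$ for all bounded continuous $f$ and all $u>0$. Hence
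\begin{equation}\label{joint}
\frac1{q_n}\P\big((X,U_n)\in\cdot\,,\ U_n<M\big)\longrightarrow\mathrm{Law}(W_\theta)\otimes\mu_\theta
\end{equation}
weakly on $\cE\times[0,M]$.

Exclude the countably many $\lambda$ at which one of the monotone functions $\E\pi_k(W_\theta,\cdot)$ jumps. For almost every $x$ under the law of $W_\theta$, all the functions $\pi_k(x,\cdot)$ are then continuous at $\lambda$. Fix such an $x$, and let $x_n\to x$ with $u_n(x_n)\to u$. Then $N_n(x_n)$ tends in law to a Poisson variable of mean $u$. Given $N_n(x_n)=k$, the errors $\varepsilon_i$ tend in law to i.i.d.\ variables of law $Q_x$, by (A3)(ii). So (\ref{repr}) gives
$$p_n(x_n)\longrightarrow\sum_{k\ge0}e^{-u}\frac{u^k}{k!}\,\pi_k(x,\lambda).$$
Define
$$R_n^M=\int\mathds{1}_{\{|\Delta_n(x)|>\lambda,\ u_n(x)<M\}}\,\gamma(dx).$$
By (\ref{joint}), Skorokhod's representation and bounded convergence,
$$\frac{\E R_n^M}{q_n}\longrightarrow C^M:=\sum_{k\ge0}\E\pi_k(W_\theta,\lambda)\int_{[0,M]}e^{-u}\frac{u^k}{k!}\,\mu_\theta(du).$$
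As $M\to\infty$, $C^M$ increases to $C_\theta(\lambda)$, which is therefore finite by (i).

It remains to bound the variance of $R_n^M$. Let $x$ and $x'$ satisfy $u_n(x)<M$ and $u_n(x')<M$. If $\|x-x'\|>2h_n$, the two balls are disjoint. By Poisson approximation, the law of $(N_n(x),N_n(x'))$ is then within $O(M^2/n)$ in total variation of the product of its marginals. Given these counts, $\Delta_n(x)$ and $\Delta_n(x')$ are independent, and the law of each depends only on its own count. So the two error indicators have covariance $O(M^2/n)$, and such pairs contribute $O(q_n^2/n)$ to the variance. The pairs with $\|x-x'\|\le2h_n$ have $\gamma\otimes\gamma$-measure $o(q_n^2)$, by (\ref{joint}) and because the law of $W_\theta$ has no atoms.

Thus $R_n^M/q_n\to C^M$ in $L^2$. By (\ref{trunc}), $\E|R_n(\lambda)-R_n^M|\le Cq_nM^{-\delta/4}$. Letting $M\to\infty$ completes the proof.\hfill$\Box$\vspace{5mm}

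\noindent{\bf Proof of Corollary \ref{cor1}}\ \ By Jensen's inequality, $\Lambda(t)\ge t\,m(h_n)$, so $0\le I_n\le(\log n-m(h_n))_+$. Along a subsequence, either $q_n\to0$, or $q_n$ is bounded below and then $I_n$ is bounded. In both cases Theorem \ref{thm1}(ii) gives $\log q_n=-I_n+o(\log n)$. The first assertion and the lower bound now follow from Theorem \ref{thm2}(i). The upper bound follows from that theorem and (\ref{conc}).\hfill$\Box$\vspace{5mm}

\noindent{\bf Proof of Corollary \ref{cor2}}\ \ The probability in question equals $1-\E(1-R_n(\lambda))^{k_n}$. By Theorem \ref{thm2}(ii), $k_nR_n(\lambda)\to cC_\theta(\lambda)$ in probability, and bounded convergence applies.\hfill$\Box$\vspace{5mm}

\noindent{\bf Proof of Theorem \ref{thm3}}\ \ Given $X'$, the variable $|\xi(X)|^2/2$ has standard deviation $\sqrt{d/2}$. By (\ref{CM}), $\sigma(h)\ge\sqrt{d/2}-c_dh\sqrt d$ for every $d$. Hence $\sigma(h)\to\infty$.

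For the normal approximation we use a variant of the second order Poincar\'e inequality of Chatterjee (2009), based on the Clark-Ocone covariance identity as in Privault and Torrisi (2013). Let $B$ be a Brownian motion in $\R^d$, and put
$$G=G_d(B_1),\quad\sigma_d^2=\mathrm{Var}\,G,\quad w_t=\E[\nabla G_d(B_1)|B_t],\quad a_t^2=\E|w_t|^2.$$
Then $G-\E G=\int_0^1\langle w_t,dB_t\rangle$ and $\sigma_d^2=\int_0^1a_t^2dt$. For $f$ with a bounded continuous derivative, It\^o's isometry gives
$$\E[(G-\E G)f(G)]=\E[f'(G)\Upsilon],\qquad\Upsilon=\int_0^1\langle w_t,\nabla G_d(B_1)\rangle\,dt.$$
By Stein's lemma, the total variation distance from $(G-\E G)/\sigma_d$ to ${\cal N}(0,1)$ is at most $2\,\E|\Upsilon-\sigma_d^2|/\sigma_d^2$.

The map $\nabla G_d$ is $1$-Lipschitz by Lemma \ref{basic}, and so $w_t$ is a $1$-Lipschitz function of $B_t$. The Poincar\'e inequality, applied conditionally on $B_t$, gives
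$$\E\left|\langle w_t,\nabla G_d(B_1)-w_t\rangle\right|\le a_t\sqrt{1-t}.$$
Applied to $|w_t|$, it gives $\mathrm{Var}|w_t|\le t$. By the Cauchy-Schwarz inequality,
$$\E\big||w_t|^2-a_t^2\big|\le\sqrt{\E(|w_t|-a_t)^2\ \E(|w_t|+a_t)^2}=2a_t\sqrt{\mathrm{Var}|w_t|}\le2a_t\sqrt t.$$
Since $\sqrt{1-t}+2\sqrt t\le\sqrt5$, we get $\E|\Upsilon-\sigma_d^2|\le\sqrt5\,\sigma_d$. The distance is thus at most $2\sqrt5/\sigma_d$. Now let $d\to\infty$, using the $L^2$ convergence in Lemma \ref{basic} and the lower semicontinuity of total variation under weak convergence.

If $(\log n-m(h_n))/\sigma(h_n)\to z$, it follows that $H_{h_n}(y_n+s)\to1-\Phi(z)$ for every $s$. So $q_n\to1-\Phi(z)$ and $J_n\to1$. Proposition \ref{local} gives $\theta_n\to0$, and the last assertion is Theorem \ref{thm2}(ii) with $\theta=0$.\hfill$\Box$\vspace{5mm}

\noindent{\bf Proof of Proposition \ref{prop1}}\ \ Take for $\xi_j$ the standardized Karhunen-Lo\`eve scores. The eigenvalues are $\alpha_j=((j-1/2)\pi)^{-2}$, and $\prod_j(1+q\alpha_j)=\cosh\sqrt q$. For $q>0$,
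$$M_q(x):=-\log\E e^{-q\|X-x\|^2/2}=\frac12\sum_j\left[\log(1+q\alpha_j)+\frac{q\alpha_j}{1+q\alpha_j}\,\xi_j(x)^2\right].$$
Fix $0<t<1$ and put $b_t=1+t-\sqrt{1-t}$. Uniformly in $q$, we have $\E M_q(X)=\frac34\sqrt q+O(1)$ and
\begin{equation}\label{BM}
\log\E e^{tM_q(X)}=\frac{1+t}2\log\cosh\sqrt q-\frac12\log\cosh\sqrt{(1-t)q}=\frac{b_t}2\sqrt q+O(1).
\end{equation}
By Markov's inequality, $L_h\ge M_q-qh^2/2$. Optimizing over $q$ gives
$$m(h)\ge\frac9{32h^2}-O(1),\qquad\Lambda_h(t)\ge\frac{b_t^2}{8th^2}-O(1).$$

For the converse, fix $x$. By the log-concavity of $\gamma$, the function $w\mapsto\log F_x(\sqrt{2w})$ is concave and nondecreasing. Let $\tau\ge0$ be its right derivative at $w=h^2/2$, and let $q$ be the integer in $[\tau+1,\tau+2)$. Bounding the function by its tangent, we obtain
$$e^{-M_q(x)}=\int_0^\infty qe^{-qw}F_x(\sqrt{2w})\,dw\le\frac q{q-\tau}\,F_x(h)\,e^{-\tau h^2/2}\le qF_x(h)\,e^{h^2-qh^2/2}.$$
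Hence, for every $x$,
$$e^{tL_h(x)}\le\sum_{q\ge1}q\exp\{t(M_q(x)+h^2-qh^2/2)\}.$$
By (\ref{BM}), $\Lambda_h(t)\le b_t^2/(8th^2)+O(\log(1/h))$. This proves that $h^2\Lambda_h(t)\to\psi(t)$. Since $m(h)\le\Lambda_h(t)/t$ and $\psi(t)/t\to9/32$ as $t\to0$, it also proves that $h^2m(h)\to9/32$.

With $s=\sqrt{1-t}$, a direct computation gives
$$\psi(t)=\frac{(2+s)^2(1-s)}{8(1+s)},\qquad\psi'(t)=\frac{(2+s)(1+s+s^2)}{8s(1+s)^2}=\frac1{8s(1+s)^2}+\frac{1+s}{8s}.$$
So $\psi'$ increases strictly from $9/32$ to $\infty$ on $(0,1)$. By convexity, $h^2\Lambda_h\to\psi$ locally uniformly and $h^2\Lambda_h'\to\psi'$. Therefore $\theta_n$ tends to the solution $\theta$ of $\psi'(\theta)=b$, and $I_n/\log n\to\theta-\psi(\theta)/b$. Substituting $\theta=1-s^2$ gives the stated value.\hfill$\Box$\vspace{5mm}

\centerline{\large REFERENCES}

\begin{enumerate}

\item\textsc{Bogachev, V. I.} (1998). \textit{Gaussian Measures}. American Mathematical Society, Providence.

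\item\textsc{Chatterjee, S.} (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \textit{Probab. Theory Related Fields}, \textbf{143}, 1-40.

\item\textsc{Cherfi, M.} (2009). Large deviations theorems in nonparametric regression on functional data. arXiv:0902.3137.

\item\textsc{Chowdhury, J. and Chaudhuri, P.} (2020). Convergence rates for kernel regression in infinite-dimensional spaces. \textit{Ann. Inst. Statist. Math.}, \textbf{72}, 471-509.

\item\textsc{Delaigle, A. and Hall, P.} (2010). Defining probability density for a distribution of random functions. \textit{Ann. Statist.}, \textbf{38}, 1171-1193.

\item\textsc{Dereich, S.} (2003). Small ball probabilities around random centers of Gaussian measures and applications to quantization. \textit{J. Theoret. Probab.}, \textbf{16}, 427-449.

\item\textsc{Dereich, S. and Lifshits, M. A.} (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. \textit{Ann. Probab.}, \textbf{33}, 1397-1421.

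\item\textsc{Ferraty, F. and Vieu, P.} (2006). \textit{Nonparametric Functional Data Analysis}. Springer, New York.

\item\textsc{Fradelizi, M., Madiman, M. and Wang, L.} (2016). Optimal concentration of information content for log-concave densities. In \textit{High Dimensional Probability VII}, 45-60. Birkh\"auser.

\item\textsc{Gnedin, A., Hansen, B. and Pitman, J.} (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \textit{Probab. Surv.}, \textbf{4}, 146-171.

\item\textsc{Harg\'e, G.} (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \textit{Probab. Theory Related Fields}, \textbf{130}, 415-440.

\item\textsc{Karlin, S.} (1967). Central limit theorems for certain infinite urn schemes. \textit{J. Math. Mech.}, \textbf{17}, 373-401.

\item\textsc{Louani, D. and Ould Maouloud, S. M.} (2011). Large deviation results for the nonparametric regression function estimator on functional data. arXiv:1111.5989.

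\item\textsc{Lov\'asz, L. and Vempala, S.} (2007). The geometry of logconcave functions and sampling algorithms. \textit{Random Structures Algorithms}, \textbf{30}, 307-358.

\item\textsc{Mas, A.} (2012). Lower bound in regression for functional data by representation of small ball probabilities. \textit{Electron. J. Statist.}, \textbf{6}, 1745-1778.

\item\textsc{Mourtada, J.} (2026). Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071.

\item\textsc{Pr\'ekopa, A.} (1973). On logarithmic concave measures and functions. \textit{Acta Sci. Math. (Szeged)}, \textbf{34}, 335-343.

\item\textsc{Privault, N. and Torrisi, G. L.} (2013). Probability approximation by Clark-Ocone covariance representation. \textit{Electron. J. Probab.}, \textbf{18}, no.\ 91.

\end{enumerate}

\end{document}
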